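# Voltage Collapse and Scalability of Voltage Controllers in Nonlinear Multi-Terminal HVDC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power a DC grid with resistive lines, power-controlled terminals, and slack bus or droop control can exchange before its voltages collapse. The injections may mix generation and load and may vary in time. Their collapse margin is the largest factor by which they can be scaled in both directions. We show that two solutions of the *linear* grid model determine this margin within a factor of six on every connected network. Standard explicit solvability conditions can be off by a factor proportional to the network size. For constant injections whose linear voltage response is small, we find a second criterion with the sharp constant 27/256. We apply these results to balanced Gaussian injections on periodic $n$-bus lattices with unit resistances. With one slack bus, the margin is of order $1/(\sqrt n K^*)$, where $K^*$ is the normalized Kirchhoff index that governs the linear $\mathcal H_2$ norm. In three or more dimensions we obtain its exact asymptotics. The margin thus vanishes even where the $\mathcal H_2$ norm stays bounded.

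## I. Introduction

A multi-terminal high-voltage DC (MTDC) grid can operate only while its voltages stay near their nominal values. Voltage regulation may be assigned to one slack bus or shared among the terminals by droop control, and it matters which of these schemes continues to work as the grid grows. Andreasson, Tegling, Sandberg and Johansson [1] studied this question in a linear model. They found that the per-node $\mathcal H_2$ norm is uniformly bounded under droop and distributed averaging proportional-integral (DAPI) control. With a slack bus, it diverges on lattices of dimension one and two and is bounded in higher dimensions.

Converters, however, are usually dispatched in power and not in current. The grid is then nonlinear, and its operating point can cease to exist. To assess scalability in this model, one needs an expression for the distance to voltage collapse whose accuracy does not deteriorate with network size.

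For a given constant injection, solvability can be tested with linear matrix inequalities or a monotone differential equation [2]–[4]. These tests give no formula for the margin. Explicit conditions are accurate when all injections are loads [5], and they have been extended to general injections and to AC grids [6]–[9]. Let $G$ be the resistance matrix and $P$ the injection. The condition of Cui and Sun [9], which dominates those of [5]–[8], requires

$$\|G|P|\|_\infty-\|GP\|_\infty\le 1 \tag{1}$$

when applied at the unloaded state. The absolute values hide the cancellation between nearby generators and loads, which is the normal situation in an MTDC grid. Losses are known to influence the voltage level [10] and the Jacobian at a given operating point [11], and random injections have been studied on a feeder [12]. We know of no explicit criterion for mixed injections that is both necessary and sufficient up to an absolute constant.

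The objective of this paper is to give such a criterion for grids with resistive lines. For constant injections it is the number

$$\kappa=\|G\,\mathrm{diag}(P)\,GP\|_\infty .$$

If $\kappa\le 1/30$, there is a stable equilibrium. If $\kappa>9/8$, there is no equilibrium for at least one of $P$ and $-P$. The same thresholds apply to transients under time-varying injections. We also show that, for disturbances that may occur with either sign, no controller outperforms droop by more than a constant factor under the same current ratings and voltage limits. We then derive a sharp threshold for constant injections with a small linear response, and scaling laws for random injections on periodic lattices.

The proofs draw on ideas from outside power systems. Measuring a sign-changing source by the squared gradient of its potential is an idea of Maz'ya and Verbitsky [13]. The number $\sqrt\kappa$ is a norm of bounded mean oscillation type, like those used for quadratic backward equations [14], and our barriers are Bellman functions in the spirit of [15]. The sharp threshold rests on an averaging effect familiar from homogenization [16]. We also use the known monotonicity of the model [3] and its convexity in squared voltages [17].

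Section II introduces the model. Section III proves the criteria, and Section IV derives the scaling laws. Section V gives an example, and Section VI concludes.

## II. Model and problem setup

### A. Notation

Products, quotients, powers and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. The grid is a connected graph on the buses $1,\dots,n$ with line resistances $R_{ij}$. Its Laplacian $\mathcal L_R$, with weights $1/R_{ij}$, has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. As in [1], let

$$K^*=\frac1n\sum_{i\ge2}\frac1{\lambda_i}.$$

### B. Model

Let $V_i>0$ be the voltage of bus $i$ in per unit. We add a power injection $P_i$, of either sign, to the model of [1]:

$$C_i\dot V_i=-(\mathcal L_RV)_i+\frac{P_i}{V_i}+u_i. \tag{2}$$

Here $C_i>0$ is the capacitance and $u_i$ is the control current. The parameters need not be uniform.

### C. Slack bus and droop control

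A slack bus holds $V_i=1$. The other buses form the set $\mathcal F$ and apply $u_i=k_i(1-V_i)$ with $k_i\ge0$. We assume that there is a slack bus or that some $k_i$ is positive.

Merge all slack buses into a reference node $0$ with $V_0=1$, and regard each gain $k_i$ as an extra conductance from $i$ to $0$. This gives a connected graph on $\mathcal F\cup\{0\}$ with conductances $g_{ij}$. For a function $f$ on its nodes, define

$$(\mathcal Lf)_i=\sum_jg_{ij}(f_i-f_j),\qquad \Gamma(f)_i=\frac12\sum_jg_{ij}(f_i-f_j)^2,$$

and let $(\mathcal Df)_i=C_i\dot f_i+(\mathcal Lf)_i$ for $i\in\mathcal F$. The closed loop is

$$V\,\mathcal DV=P\ \text{ on }\mathcal F,\qquad V_0=1. \tag{3}$$

Let $M$ be $\mathcal L$ with row and column $0$ deleted, and let $G=M^{-1}$. Recall that $0\le G_{ij}\le G_{ii}$. We write $r=\max_iG_{ii}$ and $g_0=\sum_ig_{i0}$.

### D. Performance metric

We treat two settings together.

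- In the *static setting*, all quantities are constant and $\mathcal D=\mathcal L$. The injection $P$ is *admissible* if (3) has a positive solution.
- In the *dynamic setting*, $P$ is piecewise continuous on an arbitrary interval $[0,T]$. It is *admissible* if the solution with $V(0)=\mathbf 1$ exists and stays positive on $[0,T]$.

The *boundary values* of a function are its values at node $0$ and, in the dynamic setting, at time $0$. Maxima are taken over all nodes and times.

**Definition 1 (Collapse margin).** For $P\neq0$,

$$\rho(P)=\sup\{\theta\ge0:\ \theta P\text{ and }-\theta P\text{ are admissible}\}.$$

Both signs are included because HVDC flows are reversible. In one direction alone the margin can be infinite, as it is for pure generation.

Let $x$ and $y$ solve the linear problems

$$\mathcal Dx=P,\qquad \mathcal Dy=Px \tag{4}$$

with zero boundary values, and set

$$\kappa(P)=\max y,\qquad b=y-x^2/2 .$$

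Thus $x$ is the voltage deviation predicted by the model of [1]. Direct expansion gives

$$\mathcal D(f^2/2)=f\,\mathcal Df-\Gamma(f), \tag{5}$$

so $\mathcal Db=\Gamma(x)$. That is, $b$ is the voltage drop obtained when the losses of the linear solution are applied as loads.

We use the maximum principle: if $\mathcal Df\ge0$ and $f$ has nonnegative boundary values, then $f\ge0$. It gives $b\ge0$. Hence each value of $y$ is a positive semidefinite quadratic form in $P$, and $\sqrt\kappa$ is a norm.

## III. Collapse margin evaluation

### A. Comparison and barrier functions

Let $\Phi$ be convex and $C^1$ on a convex set that contains all values of a possibly vector-valued function $f$. The tangent inequality on each edge gives

$$\mathcal D\,\Phi(f)\le\nabla\Phi(f)\cdot\mathcal Df. \tag{6}$$

For concave $\Phi$ the inequality is reversed.

Call $W>0$ a *subsolution* for $P$ if $W\mathcal DW\le P$, and a *supersolution* if $W\mathcal DW\ge P$. By (6), for $\theta>0$ and $\gamma\ge0$,

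$$W\text{ is a subsolution for }P\ \Longrightarrow\ \sqrt{\theta W^2+\gamma}\text{ is a subsolution for }\theta P. \tag{7}$$

**Lemma 1 (Comparison).** *Let $W$ be a subsolution with boundary values at most $1$. Then $W^2\le1+2x$, and (3) has a solution $V\ge W$. This solution lies below every supersolution that dominates $W$ and has boundary values at least $1$.*

*In the static setting, if $W_0<1$, then every equilibrium $V\ge W$ is locally exponentially stable.*

*Proof.* By (5), $\mathcal D\big(x-(W^2-1)/2\big)\ge0$, so $W^2\le1+2x$. By (6), $\sqrt{1+2x}$ is a supersolution.

The system (3) is cooperative, so its solutions stay between sub- and supersolutions that enclose their boundary values [18, Ch. 3]. This settles the dynamic setting. In the static setting, the trajectory starting at $W$ is nondecreasing and stays below each of the stated supersolutions. It therefore converges to an equilibrium with the required bounds.

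For stability, we must show that $A=M+\mathrm{diag}(P/V^2)$ is positive definite. Put $q=(V^2-W^2)/(2V)\ge0$. For $i\in\mathcal F$, expansion gives

$$V_i(\mathcal Lq)_i+q_i(\mathcal LV)_i=P_i-W_i(\mathcal LW)_i+\sum_jg_{ij}\frac{(V_iW_j-V_jW_i)^2}{2V_iV_j}\ge0 .$$

If $q_i=0$, this forces $q$ to vanish at all neighbors of $i$. Since $q_0>0$, connectivity gives $q>0$. The inequality also says that $(Aq)_i\ge g_{i0}q_0$. For $f\in\mathbb R^{\mathcal F}$,

$$f^TAf=\sum_{i<j\text{ in }\mathcal F}g_{ij}q_iq_j\Big(\frac{f_i}{q_i}-\frac{f_j}{q_j}\Big)^2+\sum_{i\in\mathcal F}\frac{(Aq)_i}{q_i}f_i^2 .$$

By connectivity, this is positive unless $f=0$. ∎

In particular, (7) with $\gamma=1-\theta$ shows that if $P$ is admissible, then so is $\theta P$ for $0\le\theta\le1$.

We next construct barriers from $x$ and $y$. The operator $\partial_x+x\,\partial_y$ annihilates $y-x^2/2$. Therefore every function of the form $\Phi=\sqrt{2x+F(y-x^2/2)}$ satisfies

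$$\nabla\Phi\cdot(\mathcal Dx,\mathcal Dy)=P(\Phi_x+x\Phi_y)=P/\Phi, \tag{8}$$

whatever the sign of $P$. By (6), it remains to choose $F$ so that $\Phi$ is convex or concave. This is a problem in two real variables, in which the network no longer appears.

**Lemma 2 (Barriers).** *Let $0<\kappa\le1/30$, $a=\sqrt{2\kappa}$ and $\mu=1+\sqrt2$. For $b\in[0,\kappa]$, put $s=\sqrt{a^2-2b}$ and*

$$\psi_-(b)=1-0.87a-\mu s,\qquad \psi_+(b)=1+\mu s .$$

*On the convex set $\Omega=\{(x,y):x^2/2\le y\le\kappa\}$, define*

$$U_\pm(x,y)=1+2x-2\int_0^{y-x^2/2}\frac{db}{\psi_\pm(b)} .$$

*Then $1/4<U_-\le U_+$, the function $\sqrt{U_+}$ is concave, and $\sqrt{U_--\epsilon}$ is convex for $0\le\epsilon\le a/100$.*

*Proof.* Since $a\le1/\sqrt{15}<1/3.87$, we have $\psi_-\ge3a-\mu s>0$. Hence

$$2\int_0^\kappa\frac{db}{\psi_-}\le2\int_0^a\frac{s\,ds}{3a-\mu s}=\frac{6a}{\mu^2}\Big(\log\frac3{3-\mu}-\frac\mu3\Big)<0.86a .$$

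On $\Omega$, with $b=y-x^2/2$, we have $|x|\le s$. Using $\mu-2=1/\mu$, we obtain

$$U_--\epsilon\ge1-0.87a-2s=\psi_-+s/\mu,\qquad U_+\le1+2s=\psi_+-s/\mu . \tag{9}$$

In particular $U_+\ge U_-\ge1-2.87a>1/4$.

Let $U$ be $U_--\epsilon$ or $U_+$, with the corresponding $\psi$. Differentiate along a straight line in $\Omega$, and write $\xi=x'$ and $\omega=b'/\psi$. Since $b''=-\xi^2$,

$$U^{3/2}\,(\sqrt U)''=U\Big(\frac{\xi^2}\psi+\frac{d\psi}{db}\,\omega^2\Big)-(\xi-\omega)^2,\qquad \frac{d\psi_\pm}{db}=\mp\frac\mu s . \tag{10}$$

The Cauchy–Schwarz inequality gives

$$(\xi-\omega)^2\le\Big(\psi_-+\frac s\mu\Big)\Big(\frac{\xi^2}{\psi_-}+\frac\mu s\omega^2\Big),\qquad \xi^2\le\Big(U_++\frac s\mu\Big)\Big(\frac{(\xi-\omega)^2}{U_+}+\frac\mu s\omega^2\Big).$$

With (9), the first inequality makes (10) nonnegative for $U_--\epsilon$, and the second makes it nonpositive for $U_+$. The computation excludes only the point $(0,\kappa)$, where $s=0$, and both functions are $C^1$ there. ∎

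### B. A criterion for every network

The following theorem is our main result.

**Theorem 3 (Collapse criterion).** *Consider (3) on any connected network, in the static or the dynamic setting, with $P\ne0$.*

*(i) If $\kappa\le1/30$, then $P$ is admissible. There is a solution with $V>1/2$ and*

$$1+2x-\frac{2b}{1-5\sqrt\kappa}\ \le\ V^2\ \le\ 1+2x-\frac{2b}{1+5\sqrt\kappa}. \tag{11}$$

*In the static setting, this solution is locally exponentially stable.*

*(ii) If $P$ is admissible, then $\sqrt{2\kappa}\le1+2\max x$. If both $P$ and $-P$ are admissible, then $\kappa\le9/8$.*

*Consequently,*

$$\frac1{\sqrt{30\,\kappa(P)}}\ \le\ \rho(P)\ \le\ \sqrt{\frac9{8\,\kappa(P)}}\,. \tag{12}$$

*The ratio of these bounds is less than $6$.*

*Proof.* (i) All values of $(x,y)$ lie in $\Omega$, and $U_\pm(0,0)=1$. By (6), (8) and Lemma 2, $\sqrt{U_-(x,y)}$ is a subsolution and $\sqrt{U_+(x,y)}$ is a supersolution. Lemma 1 gives a solution between them. The bounds (11) follow from $\psi_-\ge1-5\sqrt\kappa>0$ and $\psi_+\le1+5\sqrt\kappa$. Stability follows by applying Lemma 1 to the subsolution $\sqrt{U_--a/100}$.

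(ii) Let $V$ be a positive solution, and let $\alpha\ge\max x\ge0$. Lemma 1 gives $x>-1/2$. On the half-plane $\{(x,v):x\le\alpha\}$, define

$$z=\alpha-x+\frac{v^2}2,\qquad H(x,v)=\frac{x^2}2+\frac32\Big[\big(\alpha+\tfrac12\big)^2-z^2\Big].$$

Along a straight line we have $x'=vv'-z'$ and $z''=v'^2$. Since $z\ge v^2/2$,

$$H''=x'^2-3z'^2-3zv'^2\le(vv'-z')^2-3z'^2-\tfrac32(vv')^2=-\tfrac12(vv'+2z')^2 .$$

Thus $H$ is concave, and (6) yields

$$\mathcal DH(x,V)\ge(x+3z)P-3zV\cdot\frac PV=Px=\mathcal Dy .$$

Since $H(0,1)=0$, the maximum principle gives

$$y\le H(x,V)\le\frac{x^2}2+\frac32\Big[\big(\alpha+\tfrac12\big)^2-(\alpha-x)^2\Big]. \tag{13}$$

With $\alpha=\max x$ we have $|x|\le\alpha+1/2$, so $\kappa\le2(\alpha+1/2)^2$. This is the first claim.

If both signs are admissible, then $|x|<1/2$. Reversing $P$ reverses $x$ and leaves $y$ unchanged. At each node and time, apply (13) with $\alpha=1/2$ and the sign that makes $x\le0$ there. This gives $y\le 9/8-\frac32|x|-x^2\le9/8$.

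Finally, (12) follows from $\kappa(\theta P)=\theta^2\kappa(P)$. ∎

The first claim in (ii) also bounds the margin in a single direction: $\theta P$ is inadmissible once $\theta(\sqrt{2\kappa}-2\max x)>1$.

In the static setting $\sqrt\kappa\le\|G|P|\|_\infty$. The margin certified by (i) is therefore at least $4/\sqrt{30}>0.73$ times the one certified by the condition $4\|G|P|\|_\infty<1$ of [7]. Section V shows that it can be larger by a factor of order $n$.

Next, we show that more elaborate controllers face the same limit.

**Corollary 4 (Arbitrary controllers).** *Let $0<\delta<1$, and let the buses have current ratings $\bar u_i\in[0,\infty]$, not all zero. Suppose that for each of $P$ and $-P$, some input with $|u_i|\le\bar u_i$ keeps the solution of (2) from $V(0)=\mathbf 1$ in the band $|V_i-1|\le\delta$ on $[0,T]$. Put*

$$\theta=\frac{2-\delta}{6+3\delta}.$$

*Then droop control with $k_i=\bar u_i/\delta$, and slack buses where $\bar u_i=\infty$, respects the same band and ratings under $\theta P$ and $-\theta P$. For these gains, $\kappa(P)\le9/(8\theta^2)$.*

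*Proof.* Let $W$ be the given trajectory for one of the two signs. Restrict it to $\mathcal F$ and set $W_0=1+2\delta$. We have $u_i\le k_i\delta\le k_i(W_0-W_i)$, and the voltages outside $\mathcal F$ are below $W_0$. Hence $W$ is a subsolution.

The number $\gamma=1-\theta W_0^2$ equals $4(1-\delta)(1-\delta^2)/(6+3\delta)$ and is positive. By (7), $\sqrt{\theta W^2+\gamma}$ is a subsolution for the scaled injection, and its boundary values are at most $1$. The droop trajectories $V_\pm$ for $\pm\theta P$ thus satisfy

$$V_\pm^2\ge1-\theta\big[(1+2\delta)^2-(1-\delta)^2\big]=(1-\delta)^2 .$$

Lemma 1 gives $V_+^2+V_-^2\le2$, so $V_\pm^2\le2-(1-\delta)^2\le(1+\delta)^2$. Within the band, the droop currents respect the ratings. The last claim follows from Theorem 3(ii). ∎

For a 10% band, $\theta>0.3$. The competing input may come from a DAPI controller, or from a centralized controller that knows the disturbance in advance.

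### C. A sharp threshold for loss-driven collapse

In large grids, $b$ is often much larger than $x^2$. In this regime we can identify the exact constant. From here on we work in the static setting. Define

$$\ell=\Gamma(x)\in\mathbb R^{\mathcal F},\qquad b_{\rm av}=\frac{\ell^Tb}{\ell^T\mathbf 1},\qquad \nu=2+\log(rg_0).$$

Thus $b=G\ell$, and $b_{\rm av}$ is the loss-weighted mean of $b$. Since $\sum_ig_{i0}G_{ij}=1$ for every $j$, we have $\nu\ge2$.

**Lemma 5 (Averaging).** *For each $v_*\in(0,1]$ there is a constant $c(v_*)$, independent of the network, with the following property. If $\eta=\|x\|_\infty\le1/2$, then every equilibrium with $V\ge v_*$ satisfies*

$$\big\|V-\mathbf 1+G(\ell/V^3)\big\|_\infty\le c(v_*)\,\eta\sqrt\nu .$$

*Proof.* Fix $m\in\mathcal F$. Let $\phi$ be column $m$ of $G$, with $\phi_0=0$. For an arbitrarily oriented edge $(i,j)$, write $df=f_i-f_j$ and $\bar f=(f_i+f_j)/2$. Unlabelled sums run over edges, and $O(\cdot)$ hides only a dependence on $v_*$. We use the identities

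$$d(fh)=\bar f\,dh+\bar h\,df,\qquad \sum g\,\bar\phi\,(df)^2=(G\Gamma(f))_m,$$

and $\sum g\,df\,dh=\sum_{i\in\mathcal F}f_i(\mathcal Lh)_i$ when $f_0=0$.

*Step 1: three energy bounds.* Put $B=x-(V^2-1)/2$. By (5), $B=G\Gamma(V)$, so $0\le B\le1$ and $V\le\sqrt2$. Again by (5), $G\Gamma(B)=G(B\,\Gamma(V))-B^2/2\le1$. This proves the first two of the bounds

$$\sum g\bar\phi\,(dV)^2\le1,\qquad\sum g\bar\phi\,(dB)^2\le1,\qquad\sum g\,\frac{(d\phi)^2}{\bar\phi}\le\nu . \tag{14}$$

In the third bound we omit edges with $\bar\phi=0$, on which $d\phi=0$. The edges at node $0$ contribute $2\sum_ig_{i0}\phi_i=2$. The remaining edges lie in the component of $\mathcal F$ that contains $m$, where $\phi>0$. There $(d\phi)^2/\bar\phi\le d\phi\,d(\log\phi)$. Summation by parts and Jensen's inequality bound their contribution by

$$\sum_{i:\,\phi_i>0}g_{i0}\phi_i\log\frac{\phi_m}{\phi_i}\le\log(\phi_mg_0)\le\log(rg_0).$$

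*Step 2: splitting the voltage.* Since $P=\mathcal Lx$,

$$V_m-1=\sum_i\frac{\phi_iP_i}{V_i}=\sum g\,\overline{V^{-1}}\,dx\,d\phi+\sum g\,\bar\phi\,dx\,d(V^{-1})=:T_1+T_2 .$$

By the product rule, Cauchy–Schwarz and (14),

$$T_1=\frac{x_m}{V_m}-\sum g\,\bar x\,d(V^{-1})\,d\phi=O(\eta\sqrt\nu).$$

*Step 3: the main term.* Put $h=\phi/V^3$. On each edge,

$$d(V^{-1})=-\frac{dx-dB}{V_iV_j\bar V},\qquad \frac{\bar\phi}{V_iV_j\bar V}=\bar h+O(\bar\phi\,|dV|).$$

Moreover, $|dx|\le2\eta$ and $dx-dB=\bar V\,dV$. By (14),

$$T_2=-\sum g\,\bar h\,(dx)^2+\sum g\,\bar h\,dx\,dB+O(\eta).$$

The first sum equals $(G(\ell/V^3))_m$. Since $\mathcal LB=\Gamma(V)$, the second equals

$$\sum_ix_ih_i\Gamma(V)_i-\sum g\,\bar x\,dh\,dB .$$

Here the first term is $O(\eta B_m)=O(\eta)$. The second is $O(\eta\sqrt\nu)$ by Cauchy–Schwarz and (14), because $dh=O(|d\phi|+\bar\phi\,|dV|)$. ∎

**Theorem 6 (Sharp threshold).** *For each $\varepsilon\in(0,1)$ there is an $\eta_0>0$ such that the following holds for every connected network and every constant $P\neq0$ with $\|x\|_\infty\sqrt\nu\le\eta_0$.*

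*(i) If $\max b\le(1-\varepsilon)\frac{27}{256}$, there is a locally exponentially stable equilibrium with $V>3/4$.*

*(ii) If $b_{\rm av}\ge(1+\varepsilon)\frac{27}{256}$, there is no positive equilibrium.*

*Proof.* Take $\eta_0\le1/4$.

(i) Choose $\theta_1\in(1,2]$ with $\theta_1^2(1-\varepsilon)\le1-\varepsilon/2$. Let $0\le\theta\le\theta_1$, and let $V\ge3/4$ be an equilibrium for $\theta P$. Then $V\le\sqrt2$, and Lemma 5 gives

$$V\ge1-\tfrac{64}{27}\theta^2\max b-2c(\tfrac34)\eta_0\ge\tfrac34+\tfrac\varepsilon8-2c(\tfrac34)\eta_0>\tfrac34$$

for small $\eta_0$. Hence the map $V\mapsto V-\mathbf 1-\theta G(P/V)$ has no zero on the boundary of the box $(3/4,2)^{\mathcal F}$. Its Brouwer degree is $1$ at $\theta=0$, so it has a zero $V'$ in the box at $\theta=\theta_1$.

By (7), $W=\big(V'^2/\theta_1+\frac9{16}(1-1/\theta_1)\big)^{1/2}$ is a subsolution for $P$. It satisfies $W>3/4$ and $W_0<1$, so Lemma 1 gives the claim.

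(ii) Suppose that $P$ is admissible, and define $\theta\in(0,1)$ by $\theta^2(1+\varepsilon)=1+\varepsilon/2$. By (7) and Lemma 1, $\theta P$ has an equilibrium $V\ge v_*:=\sqrt{1-\theta}$.

Let $\beta$ be the spectral radius of the nonnegative matrix $G\,\mathrm{diag}(\ell)$, and let $\pi\ge0$ be a corresponding left eigenvector with $\pi^T\mathbf 1=1$. The Rayleigh quotient of $\mathrm{diag}(\sqrt\ell)\,G\,\mathrm{diag}(\sqrt\ell)$ at $\sqrt\ell$ shows that $\beta\ge b_{\rm av}$.

Put $v=\pi^TV\le\sqrt2$. Lemma 5 and Jensen's inequality give $v\le1-\theta^2\beta/v^3+c(v_*)\eta_0$. Since $v^3(1-v)\le27/256$,

$$\big(1+\tfrac\varepsilon2\big)\tfrac{27}{256}\le\theta^2\beta\le\tfrac{27}{256}+3c(v_*)\eta_0 .$$

This is false for small $\eta_0$. ∎

The constant has a physical explanation. At voltage level $v$, fixed power transfers cause losses proportional to $v^{-2}$, and supplying these losses takes a current proportional to $v^{-3}$. The threshold is therefore the maximum of $v^3(1-v)$, attained at $v=3/4$. A single constant-power load, by contrast, collapses at $v=1/2$.

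## IV. Performance scaling in lattice networks

We now compare the two schemes as they are defined in [1]. *Slack bus control* means that bus 1 is the only slack bus and all $k_i=0$. *Droop control* means that there is no slack bus and all $k_i=k_P>0$.

We consider constant injections $P\in\mathbb R^n$ that are *balanced*, meaning $\mathbf 1^TP=0$. The controller then has to cover only the losses. We start with bounds that hold for any topology.

**Corollary 7.** *Let the diagonal entries of $\mathcal L_R$ be at most $D$, and let $P\ne0$ be constant and balanced. Then*

$$\rho_{\rm slack}\le\frac{3D}{2\|P\|_2},\qquad \frac{k_P}{4\|P\|_\infty}\le\rho_{\rm droop}\le\frac{2D+k_P}{2\|P\|_\infty}.$$

*Proof.* Let $Q$ be the pseudoinverse of $\mathcal L_R$. With a slack bus, the total linear loss is $\Lambda=P^Tx=P^TQP\ge\|P\|_2^2/(2D)$. Summing $My=Px$ over $\mathcal F$ gives $\sum_ig_{i0}y_i=\Lambda$, so $\kappa\ge\Lambda/D$. Now apply (12).

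With droop, the function equal to $1/2$ on $\mathcal F$ and $1$ at node $0$ is a subsolution whenever $\|P\|_\infty\le k_P/4$. Conversely, admissibility of both signs gives $\|x\|_\infty<1/2$, and $\|P\|_\infty\le(2D+k_P)\|x\|_\infty$. ∎

Scheduling extra generation to cover the losses does not remove the limitation of the slack bus. Any stable equilibrium, for balanced or unbalanced $P$, satisfies

$$0\le\mathbf 1^TA\mathbf 1=\sum_ig_{i0}V_i-\sum_{i<j}g_{ij}\frac{(V_i-V_j)^2}{V_iV_j},$$

where $A$ is the matrix in the proof of Lemma 1 and the last sum includes the edges at node $0$. Thus $V^T\mathcal L_RV\le DV_{\max}^3$, and hence $\sum_{i\in\mathcal F}P_i^2\le2D^2V_{\max}^5$.

For random injections on lattices we can determine the margin more precisely.

**Assumption 1.** The grid is the periodic lattice $\mathbb Z_m^d$ with $m\ge3$, $n=m^d$ buses and unit resistances. The injection is $P=w-\frac1n\mathbf 1\mathbf 1^Tw$, where $w\sim\mathcal N(0,I_n)$.

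We fix $d$ and let $n\to\infty$. For positive random variables, $X\asymp Y$ means that $X/Y$ and $Y/X$ are bounded in probability. The lattice eigenvalues are $\sum_{l=1}^d4\sin^2(\pi j_l/m)$ for $j\in\mathbb Z_m^d$. Hence, uniformly in $i\ge2$,

$$\lambda_i\asymp(i/n)^{2/d}. \tag{15}$$

This gives the orders of $K^*$ in Table I.

**Theorem 8 (Asymptotic margins in lattices).** *Let Assumption 1 hold.*

*(i) In every dimension, $\rho_{\rm slack}\asymp1/(\sqrt nK^*)$. For fixed $k_P$, $\rho_{\rm droop}\asymp(\log n)^{-1/2}$.*

*(ii) If $d\ge3$, then $n(K^*)^2\rho_{\rm slack}^2\to27/256$ in probability.*

*(iii) If $d\ge3$ and $k_P=o(\log^{-4}n)$, then $K^*\rho_{\rm droop}^2/k_P\to27/256$ in probability.*

**Table I.** Orders of growth under Assumption 1.

| Dimension | $K^*$ (linear $\mathcal H_2$ scaling, slack bus [1]) | $\rho_{\rm slack}$ | $\rho_{\rm droop}$, fixed gain |
|---|---|---|---|
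| $d=1$ | $n$ | $n^{-3/2}$ | $(\log n)^{-1/2}$ |
| $d=2$ | $\log n$ | $n^{-1/2}/\log n$ | $(\log n)^{-1/2}$ |
| $d\ge3$ | $1$ | $n^{-1/2}$ | $(\log n)^{-1/2}$ |

*Proof.* (i) The droop claim follows from Corollary 7 and $\|P\|_\infty\asymp\sqrt{\log n}$.

For the slack bus, put $\beta_n=n(K^*)^2$ and $K_2=\frac1n\sum_{i\ge2}\lambda_i^{-2}$. By symmetry, $Q_{ii}=K^*$ and $(Q^2)_{ii}=K_2$. We have

$$x_i=(Qw)_i-(Qw)_1,\qquad G_{ij}=Q_{ij}-Q_{i1}-Q_{1j}+K^*,$$

so $r\le4K^*$ and $\mathrm E[P_jx_j]=K^*-Q_{1j}$. Using $Q\mathbf 1=0$, we obtain

$$\mathrm Ey_i=nK^*(K^*-Q_{i1})+K_2-(Q^2)_{i1},\qquad \frac1n\sum_{i=1}^n\mathrm Ey_i=\beta_n+K_2. \tag{16}$$

The loss $\Lambda=w^TQw$ has mean $nK^*$. Since $x_i^2\le r\Lambda$ and $b_i\le r\,\ell^T\mathbf 1\le r\Lambda$, we have $\mathrm E\kappa\le6\beta_n$.

Conversely, $\kappa\ge X:=\frac1n\sum_iy_i$, which is a positive semidefinite quadratic form in $w$ with $\mathrm EX\ge\beta_n$. Diagonalizing the form gives $\mathrm Ee^{-uX}\le(1+2u\,\mathrm EX)^{-1/2}$ for $u>0$. With $u=1/(\epsilon\,\mathrm EX)$, Markov's inequality yields $\Pr(X\le\epsilon\,\mathrm EX)\le2\sqrt\epsilon$. Thus $\kappa\asymp\beta_n$, and (12) gives the claim.

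For (ii) and (iii) we need concentration. Let $\sigma^2=\max_j\mathrm Ex_j^2$, and let $G_i$ be row $i$ of $G$. The quadratic form $y_i=\sum_jG_{ij}P_jx_j$ in $w$ has Frobenius norm at most $\sigma\|G_i\|_2$. The Hanson–Wright inequality [19] implies that a Gaussian quadratic form with Frobenius norm $f$ lies within $O(f\log n)$ of its mean with probability at least $1-2n^{-2}$. By a union bound, with probability tending to one,

$$\|x\|_\infty^2\le4\sigma^2\log n,\qquad |y_i-\mathrm Ey_i|=O(\sigma\|G_i\|_2\log n)\ \text{ for all }i. \tag{17}$$

(ii) By (15), $K^*\asymp1$ and $K_2=O(n^{1/3})$. Hence $\beta_n\asymp n$, $\sigma^2\le4K_2$, $\|G_i\|_2=O(\sqrt n)$ and $\nu=O(1)$. Both bounds in (17) are $o(n)$.

Split the integral $Q=\int_0^\infty(e^{-t\mathcal L_R}-\frac1n\mathbf 1\mathbf 1^T)\,dt$ at $t_0=\sqrt{nK_2}$. The entries of the first part are at least $-t_0/n$. The second part is positive semidefinite with diagonal entries $\frac1n\sum_{i\ge2}e^{-\lambda_it_0}/\lambda_i\le K_2/t_0$. Thus $Q_{i1}\ge-2\sqrt{K_2/n}=-o(1)$. Now (16) and (17) give

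$$\max b\le(1+o(1))\beta_n,\qquad \mathbf 1^Tb\ge(1-o(1))\,n\beta_n .$$

The variance of $\Lambda$ is $2nK_2=o(n^2)$, so $\ell^T\mathbf 1\le(1+o(1))nK^*$ with probability tending to one. Also, $\mathbf 1^TG\mathbf 1=n^2K^*$. By Cauchy–Schwarz,

$$b_{\rm av}=\frac{\ell^TG\ell}{\ell^T\mathbf 1}\ge\frac{(\mathbf 1^Tb)^2}{(\mathbf 1^TG\mathbf 1)(\ell^T\mathbf 1)}\ge(1-o(1))\beta_n .$$

We have shown that, in probability,

$$\frac{\max b}{\beta_n}\to1,\qquad\frac{b_{\rm av}}{\beta_n}\to1,\qquad\frac{\nu\|x\|_\infty^2}{\beta_n}\to0. \tag{18}$$

Fix $\tau>0$ and apply Theorem 6 to $\pm\theta P$ with $\theta^2=\tau/\beta_n$. With probability tending to one, both injections are admissible if $\tau<27/256$, and neither is if $\tau>27/256$. The admissible values of $\theta\ge0$ form an interval, so $\beta_n\rho^2\to27/256$.

(iii) Now put $\beta_n=K^*/k_P$. Since $G=(\mathcal L_R+k_PI)^{-1}$ has row sums $1/k_P$,

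$$\mathrm Ey_i=\frac1{nk_P}\sum_{j\ge2}\frac1{\lambda_j+k_P},\qquad\sigma^2=\frac1n\sum_{j\ge2}\frac1{(\lambda_j+k_P)^2},\qquad\|G_i\|_2^2=\sigma^2+\frac1{nk_P^2}.$$

By (15), $\lambda_j$ is at least a constant times $(j/n)^{2/3}$. Comparison of the sums with integrals gives

$$0\le K^*-k_P\,\mathrm Ey_i=O(\sqrt{k_P}),\qquad \sigma^2=O\big(\min\{k_P^{-1/2},n^{1/3}\}\big).$$

Moreover, $r\le1/k_P$ and $g_0=nk_P$, so $\nu\le2+\log n$. By (17),

$$\frac{|y_i-\beta_n|}{\beta_n}=O\big((\sqrt{k_P}+n^{-1/3})\log n\big),\qquad\frac{\nu\|x\|_\infty^2}{\beta_n}=O\big(\sqrt{k_P}\log^2n\big).$$

Both tend to zero. Thus (18) holds again, and we conclude as in (ii). ∎

The index $K^*$ of [1] therefore also governs the nonlinear margin, but with an extra factor $\sqrt n$. For $d\ge3$, the linear model predicts deviations of only $O(n^{-1/3}\sqrt{\log n})$ at the loading where the slack bus controlled grid loses its equilibrium. Comparing (ii) and (iii) shows that, in these dimensions, one slack bus is asymptotically worth a *total* droop gain of $1/K^*$.

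The logarithm in the droop column comes only from the largest Gaussian injection. For bounded injections, Corollary 7 gives a droop margin bounded below independently of $n$.

## V. Example

We illustrate the criteria on a radial grid, where they can be evaluated in closed form. A slack bus feeds a path of $N$ further buses through unit resistances, with $N$ divisible by four. Let $P$ repeat the pattern $(1,-1,-1,1)$, so that every load is next to a generator.

Here $G_{ij}=\min(i,j)$, the vector $x$ repeats $(0,-1,-1,0)$, and $\ell_i=1/2$. Therefore

$$\kappa=\max b=\frac{N(N+1)}4,\qquad b_{\rm av}=\frac{(N+1)(2N+1)}{12},\qquad\nu=2+\log N .$$

Theorem 3 shows that $\rho$ is of order $1/N$. Theorem 6 sharpens this to

$$0.649\le\liminf N\rho\le\limsup N\rho\le0.796 .$$

The linear model has $\|x\|_\infty=1$ and suggests a margin independent of $N$. On the other hand, $\|G|P|\|_\infty=N(N+1)/2$, so any condition that implies (1) certifies a margin of only $O(1/N^2)$. Each is wrong by a factor of order $N$, in opposite directions.

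## VI. Summary and Conclusions

For DC grids with resistive lines under slack bus or droop control, two linear solves determine the two-directional collapse margin within a factor of six. This holds for every connected topology and for mixed, time-varying injections. For constant injections with a small linear response, collapse is driven by losses, and the sharp constant is 27/256. On periodic lattices with balanced Gaussian injections, the margin of a single slack bus decays polynomially in every dimension, including those where the linear $\mathcal H_2$ norm is bounded.

We do not claim that the constants $1/30$ and $9/8$ are optimal. Line inductances do not change the equilibria, but our stability and transient statements assume that they are absent. For DAPI control we have proved only the limitation in Corollary 4, and no matching guarantee.
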